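# A sharp worst-case number of density observations for neural network estimation of chemotactic sensitivity in the one-dimensional Keller-Segel model

Claude

*Autonomous unpublished manuscript*

**Abstract:** A neural network can learn a solution of the Keller-Segel model together with its chemotactic sensitivity. We determine how many point observations of the cell density this can require when the sensitivity ranges over $[0,K]$. We work on an interval with no-flux boundary conditions, a smooth positive nonconstant initial density, a mean-square loss with exactly integrated residuals, and networks of unrestricted width. If the initial signal is constant, then for any $o(K^{5/4})$ observation points, wherever they are placed, the loss can be made to tend to zero at the wrong sensitivity $K$. Conversely, for any smooth initial signal and with the boundary conditions built into the network, a grid of $O(K^{5/4})$ points makes a small loss bound the squared errors of the sensitivity and the solution, uniformly in $K$. For uniform grids the sharp requirement is a condition of CFL type. With noisy data and constant initial signal, on a range of grids that includes the optimal ones, the same condition separates consistency of the estimator from divergence to infinity.

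**Keywords:** Patlak-Keller-Segel equation; artificial neural networks; inverse problem; lower bound; CFL condition

## 1. Introduction

Many cells move up the gradient of a chemical that they secrete. The strength of this response is called the chemotactic sensitivity, and it usually has to be inferred from observations of the population. We consider the model of Patlak, Keller and Segel [1, 2] on $I=(-1,1)$:

$$
\begin{aligned}
u_t&=D_uu_{xx}-\chi(uv_x)_x,\qquad v_t=D_vv_{xx}+\alpha u-\beta v,\\
u(0)&=u_0,\qquad v(0)=v_0,\qquad u_x=v_x=0\ \text{ at }x=\pm1 .
\end{aligned}\tag{1}
$$

Here $u$ is the cell density, $v$ is the signal and $\chi$ is the sensitivity.

Hwang, Lee and Hwang [3] applied the neural network method of [4, 5] to this model. For known coefficients they gave a bound of the error by the loss. They also proposed training $\chi$ as one more weight. They argued that this makes the method independent of the value of $\chi$, whereas a classical scheme needs $\chi$ in order to satisfy the CFL condition. We ask how far the error bound extends to this forward-inverse problem. Although [3] introduces the model with Dirichlet data, its error bound penalizes normal derivatives, so we use the no-flux condition.

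Several related results are known. For linear equations, Jo et al. [5, Theorem 3.4] state that a vanishing loss forces the parameter to converge whenever the observations distinguish exact solutions. Residual error bounds for Keller-Segel models with known coefficients appear in [6, 7]. Uniqueness and conditional stability of chemotactic coefficients from distributed observations are studied in [8–10], and the statistics of estimators with a differential equation penalty in [11–13]. A small loss can be misleading because of finitely many collocation points [14] or an unsuitable residual norm [15]. The failure found here has neither cause: the residuals are integrated exactly, and the same loss gives an error bound once there are enough observations. We know of no earlier result that determines the number of observations needed as the parameter range grows.

We observe only $u$, and we assume that $u_0$ is smooth, positive and nonconstant. For the loss of Section 2.3 and $\chi\in[0,K]$, we prove the following.

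- If $v_0$ is constant, for instance if no signal is present initially, then no choice of $o(K^{5/4})$ points makes a fixed small loss guarantee an accurate $\chi$ (Theorem 1).
- For any $v_0$, with the boundary conditions built in, a small loss bounds the squared error uniformly in $K$ if the observation grid satisfies
$$\Delta t\le cK^{-1/2},\qquad \Delta x\le cK^{-1/2},\qquad \Delta x\sqrt{\Delta t}\le cK^{-1}\tag{2}$$
(Theorem 4). This is possible with $O(K^{5/4})$ points. For constant $v_0$, each condition in (2) is necessary up to its constant (Proposition 8).
- For noisy data and constant $v_0$, on a range of grids that includes the optimal ones, the loss minimizer is consistent below this threshold and diverges above it (Theorem 9).

Thus a condition of CFL type remains, and it concerns the observations.

## 2. Materials and methods

### 2.1. Approximate solutions and networks

The constants $D_u,D_v,\alpha,T>0$ and $\beta\ge0$ are known, and $Q=(0,T)\times I$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(I)$ and $L^1(I)$, and $u^\pm=\max(\pm u,0)$. A function is *admissible* if its extension by even reflection at $x=\pm1$ is $C^\infty$. Let $\mathcal A$ be the set of pairs of admissible functions on $\overline Q$. No sign condition is imposed on them.

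Throughout, the true solution $(u^*,v^*)\in\mathcal A$ solves (1) with $\chi=\chi^*>0$, we have $u^*>0$ on $\overline Q$, and $u_0$ is not constant. For global existence in one dimension see [16]. Constants $c,C>0$ may depend on these data, but not on $K$ or the observation points.

If $v^*_x\equiv0$, the second equation would make $u_0$ constant. Since $u^*v_x^*$ vanishes at $x=\pm1$, it follows that

$$(u^*v^*_x)_x\not\equiv0.\tag{3}$$

We use tanh networks of arbitrary width with input $(t,\sin(\pi x/2))$. Their outputs belong to $\mathcal A$ and are dense there in $C^2(\overline Q)$. Indeed, a truncated cosine expansion of an admissible function is a polynomial in $\sin(\pi x/2)$ with coefficients smooth in $t$, and tanh networks approximate smooth functions on a rectangle in $C^2$ [17]. The loss below is continuous in $C^2$, so its infima over networks and over $\mathcal A$ agree.

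### 2.2. Observation points

The density is observed at $N$ points $z_i=(t_i,x_i)\in\overline Q$, with values $y_i$. Until Section 3.2, $y_i=u^*(z_i)$. The $m\times n$ *grid* consists of the points

$$\Big(\frac{kT}{m},\ -1+\frac{2l-1}{n}\Big),\qquad 1\le k\le m,\quad 1\le l\le n .$$

We put

$$K_{m,n}=\min\{m^2,\ n^2,\ n\sqrt m\},$$

so that (2) amounts to $K\le cK_{m,n}$.

### 2.3. Loss functions

For $(u,v)\in\mathcal A$ and $\chi\ge0$, the residuals are

$$f=u_t-D_uu_{xx}+\chi(uv_x)_x,\qquad h=v_t-D_vv_{xx}-\alpha u+\beta v .$$

We define $\mathrm{Loss}(u,v,\chi)$ as the sum of

$$
\begin{aligned}
\mathrm{Loss}_{\rm GE}&=\int_Q(f^2+h^2),\\
\mathrm{Loss}_{\rm IC}&=\|u(0)-u_0\|^2+\|v(0)-v_0\|_{H^1}^2,\\
\mathrm{Loss}_{\rm Obs}&=\frac1N\sum_{i=1}^N|u(z_i)-y_i|^2 .
\end{aligned}
$$

This differs from the loss in the final estimate of [3] in three ways. The boundary conditions are built in, the initial signal is measured in $H^1$, and a mean-square observation term is added. The first two changes play no role in the next theorem, whose examples satisfy the initial and boundary conditions exactly.

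### 2.4. Small loss with a wrong sensitivity

Let $\bar u$ and $\bar v_0$ be the means of $u_0$ and $v_0$. The mean of $u^*(t)$ is $\bar u$ for all $t$.

**Theorem 1.** *Let $v_0$ be constant, $K\ge16$ and $N\le K^{5/4}$. For any $N$ observation points there is $(u,v)\in\mathcal A$ such that*

$$\mathrm{Loss}(u,v,K)+\|u-\bar u\|_{L^2(Q)}^2\le C\big(NK^{-5/4}+K^{-1/2}\big)^{1/2}.$$

*Moreover $u>0$, and the initial conditions and the first equation of (1) with $\chi=K$ hold exactly.*

The proof uses a signal of size $1/K$ to steer the density. Suppose that $(u,\phi)\in\mathcal A$ satisfies

$$u_t=D_uu_{xx}-(u\phi_x)_x .\tag{4}$$

Let $\bar v'=\alpha\bar u-\beta\bar v$ with $\bar v(0)=\bar v_0$, and put $v=\bar v(t)+\phi/K$. At $\chi=K$ we obtain

$$f=0,\qquad h=K^{-1}(\phi_t-D_v\phi_{xx}+\beta\phi)-\alpha(u-\bar u).$$

Hence $\mathrm{Loss}_{\rm GE}$ is at most $C$ times the *cost*

$$\int\Big[(u-\bar u)^2+K^{-2}(\phi^2+\phi_t^2+\phi_{xx}^2)\Big]\,dx\,dt .$$

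The pair $(\bar u,0)$ has zero cost. Put $\tau=K^{-1/2}$. We generate other solutions of (4) in two ways.

**(A) Switching off the true solution.** Let $\theta(t)\in[0,1]$ be smooth, with $|\theta'|\le C/\tau$ and $|\theta''|\le C/\tau^2$. With $F^*=\int_{-1}^x(u^*-\bar u)$, set

$$u=\bar u+\theta(u^*-\bar u),\qquad \phi=\int_{-1}^x\frac{\theta\chi^*u^*v_x^*-\theta'F^*}{u}.$$

This pair is admissible, solves (4), and has $|\phi|+|\phi_t|+|\phi_{xx}|\le CK$. Its cost is at most $C|\operatorname{supp}\theta|$. All our examples begin in this way, with $\theta=1$ near $t=0$. Therefore

$$u(0)=u_0,\qquad v(0)=\bar v_0+\chi^*K^{-1}(v_0-v_0(-1)),\tag{5}$$

and $v(0)=v_0$ when $v_0$ is constant.

**(B) Transport.** If $u>0$ and $u_t+(u\psi_x)_x=0$, then $\phi=D_u\log(u/\bar u)+\psi$ solves (4).

A local rearrangement of mass generally changes $\psi$ far away, because the velocity $\psi_x$ need not have integral zero. This would be too costly. We cancel the integral by a cyclic deformation in a neighboring interval. The use of a cycle to produce a net effect is familiar from Taylor's swimming sheet [18] and Brockett's nonholonomic integrator [19].

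**Lemma 2.** *Let $x_0\in\bar I$ and $0<L\le1/2$. Let $p_0,p_1\ge a>0$ be admissible, have equal integrals, agree for $|x-x_0|\ge L$, and satisfy $|\partial_x^jp_i|\le BL^{-j}$ for $0\le j\le2$. Then there are admissible $p(s,x)$ and $\psi(s,x)$, $0\le s\le1$, such that*

$$p_s+(p\psi_x)_x=0,\qquad p(0)=p_0,\qquad p(1)=p_1,$$

*and $(p,\psi)=(p_0,0)$ for $|x-x_0|\ge2L$. With constants depending only on $a$ and $B$,*

$$c\le p\le C,\qquad |p_s|+L|p_x|+L^2|p_{xx}|+L^{-2}(|\psi|+|\psi_s|)+|\psi_{xx}|\le C .$$

*Proof.* By reflection assume $x_0\le0$, so that $(x_0+L,x_0+2L)\subset I$. Translate and rescale so that $x_0=0$ and $L=1$. All primitives below start at the left endpoint of the rescaled interval.

Choose a smooth nondecreasing $\lambda(s)$, equal to $0$ for $s\le1/3$ and to $1$ for $s\ge2/3$. Let $F$ be the primitive of $p_1-p_0$. Outside $[1,2]$ put

$$p=(1-\lambda)p_0+\lambda p_1,\qquad b_1=-\lambda'F/p .$$

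Then $p_s+(pb_1)_x=0$, and $b_1$ extends by zero to $[1,2]$ with support in $[-1,1]$. Let $\mu(s)=\int b_1\,dx$.

Fix a nonzero $e\in C_c^\infty(1,2)$ with $\int e=0$ and $|e'|+|e''|\le1/2$, and put $\gamma=\int(e')^2$. Choose $\varrho\in C_c^\infty((0,1);[0,1])$ equal to $1$ on $[1/3,2/3]$, and let $\vartheta(s)=-\gamma^{-1}\int_0^s\mu$. With $(A_1,A_2)=\varrho(\cos\vartheta,\sin\vartheta)$, the maps

$$X(s,y)=y+A_1(s)e(y)+A_2(s)e'(y)$$

are diffeomorphisms of $[1,2]$ with $1/2\le X_y\le3/2$. They equal the identity at $s=0,1$ and near $y=1,2$.

On $[1,2]$ define $p$ and $b_2$ by $p(s,X)X_y=p_0(y)$ and $b_2(s,X)=X_s$, and extend $b_2$ by zero. Then $p_s+(pb_2)_x=0$ on $[1,2]$, and

$$\int b_2\,dx=\int X_sX_y\,dy=\gamma(A_1A_2'-A_1'A_2)=\gamma\varrho^2\vartheta'=-\mu .$$

Consequently the primitive $\psi$ of $b_1+b_2$ vanishes outside $[-1,2]$. The bounds follow by differentiating these formulas and undoing the scaling, which multiplies $\psi$ by $L^2$. □

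The next lemma creates fine detail only near the observation points. The points need not be separated.

**Lemma 3.** *Let $0<a_0\le P\le a_1$ be measurable on $I$ and extended by reflection. Let $L_0\le1/2$ with $2/L_0\in\mathbb N$, and put $L_k=2^{-k}L_0$. Let $P_k$ be the convolution of $P$ with a fixed even nonnegative mollifier, scaled to radius $\varepsilon_*L_k$, where $\varepsilon_*=\varepsilon_*(a_0,a_1)\in(0,1]$ is sufficiently small.*

*Given $N'$ points $(t_i,x_i)\in\mathbb R\times\bar I$ and an integer $k_*\ge1$, there are admissible $u,\psi$ on $\mathbb R\times\bar I$ and a closed set $\Omega$ with the following properties.*

1. *$u_t+(u\psi_x)_x=0$, $c\le u\le C$, and $u(t_i,x_i)=P_{k_*}(x_i)$ for all $i$.*
2. *$(u,\psi)=(P_0,0)$ outside $\Omega$. The set $\Omega$ has measure at most $CN'L_0^3$, and its times are within $L_0^2$ of the $t_i$.*
3. *The function $\phi$ of (B) satisfies $\int_\Omega(\phi^2+\phi_t^2+\phi_{xx}^2)\le CN'/L_{k_*}$.*

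*The constants depend on $P$ only through $a_0$ and $a_1$.*

*Proof.* **Step 1: a sequence of local moves.** The function $F_k=\int_{-1}^x(P_{k+1}-P_k)$ is the convolution of $P$ with an odd kernel that is bounded by $1$ and supported in $[-\varepsilon_*L_k,\varepsilon_*L_k]$. Thus $F_k$ is odd about $\pm1$, and $|F_k|\le2a_1\varepsilon_*L_k$.

Fix an even $\zeta\in C_c^\infty((-1,1);[0,1])$ whose integer translates sum to $1$. A *move* is a pair $g=(k,l)$ with $0\le k<k_*$ and $0\le l\le2/L_k$. Put

$$x_g=-1+lL_k,\qquad \zeta_g=\zeta\big((x-x_g)/L_k\big),\qquad J_g=\{x\in\bar I:|x-x_g|<2L_k\}.$$

The move adds $(\zeta_gF_k)'$ to the density. This increment is admissible and has integral zero. The *stage* of $g$ is $\nu=4k+(l\bmod4)$. Within one stage the intervals $J_g$ are disjoint.

Let $q_\nu$ be $P_0$ plus the increments of all stages before $\nu$, so that $q_{4k}=P_k$. Adding any collection of increments of level $k$ to $P_k$ gives

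$$(1-\tilde\zeta)P_k+\tilde\zeta P_{k+1}+\tilde\zeta'F_k,$$

where $\tilde\zeta\in[0,1]$ is the sum of the corresponding $\zeta_g$. This function is at least $a_0/2$ if $\varepsilon_*$ is small, and its $j$th derivative is $O(L_k^{-j})$. So for each move $g$ of stage $\nu$, Lemma 2 gives a path $(p_g,\psi_g)$ from $q_\nu$ to $q_\nu+(\zeta_gF_k)'$, with uniform constants.

**Step 2: timing the moves.** With $k=\lfloor\nu/4\rfloor$, put

$$R_\nu=\sum_{\nu'\ge\nu}4L_{\lfloor\nu'/4\rfloor}\le32L_k,\qquad \sigma_\nu=2^{-\nu/2}L_0^2\asymp L_k^2 .$$

For $g$ of stage $\nu$ let $S_g=\{t_i:|x_i-x_g|\le R_\nu\}$. By mollifying an indicator function, choose a smooth $s_g(t)\in[0,1]$ such that

- $s_g=1$ where $\operatorname{dist}(t,S_g)\le\sigma_{\nu+1}$;
- $s_g=0$ where $\operatorname{dist}(t,S_g)\ge\sigma_\nu$, and everywhere if $S_g$ is empty;
- $|s_g'|\le CL_k^{-2}$ and $|s_g''|\le CL_k^{-4}$.

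Suppose that $g'$ has stage $\nu'>\nu$ and that $J_{g'}$ meets $J_g$. Then $|x_g-x_{g'}|\le4L_k\le R_\nu-R_{\nu'}$, so $S_{g'}\subset S_g$. Hence

$$s_{g'}(t)>0\quad\Longrightarrow\quad s_g(t)=1.\tag{6}$$

Define

$$u=P_0+\sum_g\big[p_g(s_g(t),x)-p_g(0,x)\big],\qquad \psi=\sum_gs_g'(t)\,\psi_g(s_g(t),x).$$

By (6), $u(t,x)=p_g(s_g(t),x)$ for the last move with $x\in J_g$ and $s_g(t)>0$. If there is no such move, then $u(t,x)=P_0(x)$. Thus $c\le u\le C$.

If $s_g'(t)\ne0$, then $0<s_g(t)<1$, and (6) gives $u(t,\cdot)=p_g(s_g(t),\cdot)$ on all of $J_g$. Therefore

$$u_t=-\sum_gs_g'\,\partial_x(p_g\,\partial_x\psi_g)=-(u\psi_x)_x .$$

At $(t_i,x_i)$, every move with $x_i\in J_g$ has $s_g=1$. Hence $u(t_i,x_i)=P_{k_*}(x_i)$.

**Step 3: estimates.** For $\nu<4k_*$ let $\Omega_\nu$ be the union of the rectangles $|t-t_i|\le\sigma_\nu$, $|x-x_i|\le R_\nu+2L_k$. Put $\Omega_{4k_*}=\emptyset$ and $\Omega=\Omega_0$. These sets decrease, $|\Omega_\nu|\le CN'L_k^3$, and the terms of stage $\nu$ vanish outside $\Omega_\nu$.

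On $\Omega_\nu\setminus\Omega_{\nu+1}$ only stages up to $\nu$ contribute. Summing the bounds of Lemma 2 over these stages gives

$$|u_t|+u_x^2+|u_{xx}|+|\psi|+|\psi_t|+|\psi_{xx}|\le CL_k^{-2}.$$

The integral in property 3 is therefore at most $C\sum_{k<k_*}N'L_k^{-1}\le CN'/L_{k_*}$. □

*Proof of Theorem 1.* Put $d=K^{-3/4}$ and $L_0=2/\lceil2/\tau\rceil\in[\tau/2,\tau]$. Let $k_*\ge1$ be minimal with $L_{k_*}\le d$. Then $L_{k_*}\ge d/2$.

Let $M\ge2$ be an integer. Divide $[0,\infty)$ into consecutive slots of length $4\tau$. For some residue class modulo $M$, the slots in that class contain at most $N/M$ observations. Call these the *switching slots*, and call the interval between two consecutive switching slots a *window*. The construction below is restricted to $t\le T$ at the end.

Let $t_0\le4M\tau$ be the start of the first switching slot. On $[0,t_0+2\tau]$ use (A), with $\theta=1$ on $[0,t_0+\tau]$ and $\theta=0$ near $t_0+2\tau$. This costs at most $CM\tau$ and matches all observations before $t_0$.

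Now let $W=[t_W,t_W')$ be a window containing $N_W$ observations. The enlarged windows $[t_W-2\tau,t_W'+2\tau]$ have length $4M\tau$ and tile the remaining time. If $N_W=0$, use $(\bar u,0)$ on the enlarged window.

Otherwise, let $E\subset I$ be the $d$-neighborhood of the positions of these observations. Define $P=u^*(t_W,\cdot)$ on $E$. On $I\setminus E$, let $P$ be the mean of $u^*(t_W,\cdot)$ over that set. Then $\min u^*\le P\le\max u^*$, and $P$ has mean $\bar u$. Since $P$ is constant off $E$, we have $\|P-\bar u\|_1\le2\int_E|P-\bar u|$. It follows that

$$B_W^2:=\|P-\bar u\|^2\le CN_Wd .$$

On $[t_W-\tau,t_W'+\tau]$ use Lemma 3 with the observations in $W$. Since $L_0^2<\tau$, we have $(u,\psi)=(P_0,0)$ near both ends. On each of the two remaining intervals of length $\tau$, connect $P_0$ to $\bar u$ by

$$u=\bar u+\theta(t)(P_0-\bar u),\qquad \psi=-\theta'\int_{-1}^x\frac Fu,\qquad F=\int_{-1}^x(P_0-\bar u).\tag{7}$$

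Here $\theta$ obeys the bounds in (A) and is constant near the endpoints. Define $\phi$ by (B). All pieces join smoothly.

Outside the set $\Omega$ of Lemma 3, formula (7) holds throughout the enlarged window, with $\theta=1$ in the middle part. We have

$$\|\partial_x^j(P_0-\bar u)\|\le C\tau^{-j}B_W\quad(0\le j\le2),\qquad |P_0'|\le C/\tau,\qquad |F|\le CB_W .$$

Hence the function $\phi$ given by (7) and (B) satisfies $\|\phi\|+\|\phi_t\|+\|\phi_{xx}\|\le CKB_W$ at each time. Adding the contribution of $\Omega$, the cost of the enlarged window is at most

$$C\big(M\tau N_Wd+N_W\tau^3+N_WK^{-2}d^{-1}\big)\le CMN_WK^{-5/4}.$$

The exponent $5/4$ comes from the balance $\tau d=K^{-2}d^{-1}$.

At an observation in $W$,

$$u(z_i)=P_{k_*}(x_i)=u^*(z_i)+O(M\tau+d).$$

At an observation in a switching slot the error is bounded. Put $\delta=NK^{-5/4}+K^{-1/2}$. In view of (5), the left side of the theorem is at most

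$$C\big(M\delta+M^{-1}+(M\tau+d)^2\big).$$

The choice $M=1+\lceil\delta^{-1/2}\rceil$ completes the proof. □

### 2.5. Error bound with loss on a grid

**Theorem 4.** *There are $c,\varepsilon_0,C>0$ with the following property. Let the observation points be the $m\times n$ grid, and let $1\le K\le cK_{m,n}$. If $(u,v)\in\mathcal A$, $0\le\chi\le K$ and $\mathrm{Loss}(u,v,\chi)\le\varepsilon_0$, then*

$$|\chi-\chi^*|^2+\sup_{0\le t\le T}\big(\|u-u^*\|^2+\|v-v^*\|_{H^1}^2\big)\le C\,\mathrm{Loss}(u,v,\chi).\tag{8}$$

*Here $v_0$ need not be constant, and no bound on $(u,v)$ is assumed.*

We first prove two lemmas. In both, $(u,v)\in\mathcal A$, $\chi\ge0$ and

$$\mathrm{Loss}_0:=\mathrm{Loss}_{\rm GE}+\mathrm{Loss}_{\rm IC}\le B.$$

Constants may depend on $B$ but not on $\chi$. Put

$$j=\chi uv_x-D_uu_x,\qquad r=D_vv_{xx}+\alpha u^+,$$

so that $u_t+j_x=f$. The first lemma adapts the classical free energy [20] to densities that may change sign.

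**Lemma 5.** *We have*

$$\sup_t\|u\|_1\le C,\qquad \sup_t\Big(\|u^-\|_1+\Big|\int_I(u-u^*)\Big|\Big)\le C\,\mathrm{Loss}_0^{1/2},\tag{9}$$

$$\chi\int_Qr^2\le C(1+\chi).\tag{10}$$

*For each $\zeta\in C^\infty(\bar I)$, the total variation of $t\mapsto\int_Iu^+\zeta$ is at most $C_\zeta(1+\chi)^{1/2}$.*

*Proof.* For smooth $\zeta(t,x)\ge0$ we have Kato's inequality

$$\frac d{dt}\int u^+\zeta\le\int u^+\zeta_t+\int_{\{u>0\}}(j\zeta_x+f\zeta)\qquad\text{for a.e. }t.\tag{11}$$

To verify it, approximate $u^+$ by convex functions $a_\delta(u)$ with $0\le a_\delta''\le(2/\delta)1_{(0,\delta)}$. The extra term $a_\delta''(u)u_xj\zeta$ is at most $2\chi1_{\{0<u<\delta\}}|u_xv_x|\zeta$, whose integral tends to zero. The same argument applies to $-u$. Taking $\zeta=1$, and also integrating the equation itself, gives (9).

The Neumann heat semigroup maps $L^1$ and $L^2$ to $L^\infty$ with norms $O(t^{-1/2})$ and $O(t^{-1/4})$ for $t\le T$. Duhamel's formula therefore gives $|v|\le V$, with $V$ independent of $\chi$. Also,

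$$\|v_x\|_{L^\infty}\le\|v_{xx}\|_1\le C(1+\|r\|).\tag{12}$$

Define $\Psi\in C^{1,1}(\mathbb R)$ by $\Psi=0$ on $[-1,1]$, $\Psi''(s)=\alpha D_u/s$ for $s>1$, and $\Psi''(s)=\alpha D_v/|s|$ for $s<-1$. Then $0\le\Psi(s)\le Cs^2$ and $\Psi'(s)^2\le C|s|$. Let

$$\mathcal E=\chi\int\Big[\frac{D_v}2v_x^2+\alpha u^+(V-v)\Big]+\int\Psi(u).$$

We have $\mathcal E\ge0$ and $\mathcal E(0)\le C(1+\chi)$. By (11),

$$\mathcal E'\le-\chi\int rv_t-\alpha\chi\int_{\{u>0\}}jv_x+\int\Psi''(u)u_xj+C(1+\chi)\|f\|.$$

Now $v_t=r-\alpha u^--\beta v+h$ and $\int ru^-=D_v\int_{\{u<0\}}u_xv_x$. Hence

$$\mathcal E'+\chi\|r\|^2\le\int S+C\chi\|r\|(1+\|h\|)+C(1+\chi)\|f\|,$$

where

$$
S=\begin{cases}
-\alpha j^2/u,&u>1,\\
-\alpha\chi^2uv_x^2+\alpha\chi D_uu_xv_x,&0<u\le1,\\
\alpha\chi D_vu_xv_x,&-1\le u<0,\\
-\alpha D_uD_vu_x^2/|u|,&u<-1,
\end{cases}
$$

and $S=0$ where $u=0$. The two terms containing $u_xv_x$ combine to $\chi G(u)_xv_x$, where $G$ is bounded and $G'=\alpha D_u1_{(0,1)}+\alpha D_v1_{(-1,0)}$. By (12), their integral is

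$$-\chi\int G(u)v_{xx}\le C\chi(1+\|r\|).$$

Young's inequality and integration in time give

$$\chi\int_Qr^2+\iint_{\{u>1\}}\frac{j^2}u+\chi^2\iint_{\{0<u\le1\}}uv_x^2\le C(1+\chi).\tag{13}$$

This proves (10).

For the last assertion it suffices, by adding a constant, to treat $\zeta\ge0$. In (11) write

$$j1_{\{u>0\}}=j1_{\{u>1\}}+\chi uv_x1_{\{0<u\le1\}}-D_u\partial_x\min(u^+,1).$$

By (9), (13) and the Cauchy-Schwarz inequality, the first two terms have $L^1(Q)$ norm at most $C(1+\chi)^{1/2}$. The third contributes at most $C_\zeta$ after integration by parts. This bounds the positive variation of $\int u^+\zeta$. Since this function is bounded, the same estimate holds for its total variation. □

The next lemma limits the oscillation of $u$ at the observation times. It is motivated by the lap-number principle [21], which says that drift and diffusion in one dimension create no new oscillations. For $A\ge1$ let

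$$V_A(t)=\int_{\{|u(t)|\le A\}}|u_x(t)|\,dx .$$

**Lemma 6.** *If $K\ge\max(1,\chi)$ and $t_k=kT/m$, then*

$$\frac1m\sum_{k=1}^mV_A(t_k)\le C_A\Big(\frac K{\sqrt m}+\sqrt K\Big).$$

*Proof.* Constants in this proof may depend on $A$. Put

$$b=\chi v_x,\qquad F=f-ub_x,\qquad \Gamma=\chi(1+\|r\|)+\|f\|.$$

Then $u_t=D_uu_{xx}-bu_x+F$. By (10), (12) and the definition of $r$,

$$\int_0^T\Gamma^2\le CK^2,\qquad \|b_x\|_1+\|F1_{\{|u|\le A+1\}}\|\le C\Gamma .$$

Let $Y=\int_{\{|u|\le A+1\}}u_x^2$. Choose $\Phi$ with $\Phi(0)=\Phi'(0)=0$ and with $0\le\Phi''\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-A-1,A+1]$. Let $G_1(s)=\int_0^ss'\Phi''(s')\,ds'$, which is bounded. Then

$$\frac d{dt}\int\Phi(u)+D_uY\le-\int G_1(u)b_x+\int\Phi'(u)f\le C\Gamma .$$

Since $0\le\Phi(s)\le C|s|$, for $0<\sigma\le t$ we obtain

$$\int_{t-\sigma}^tY\le C\Big(1+\int_{t-\sigma}^t\Gamma\Big).\tag{14}$$

Let $\kappa=\sigma^{-1/2}$ and $H=(\kappa^2+u_x^2)^{1/2}$. Choose $0\le\omega\in C_c^\infty(-A-1,A+1)$ equal to $1$ on $[-A,A]$. The weighted length $J=\int\omega(u)H$ satisfies $V_A\le J\le C(\kappa+Y/\kappa)$, and integration by parts gives

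$$J'=\kappa^2\int\Big(\frac{\omega'(u)}H-\frac{\omega(u)u_{xx}}{H^3}\Big)u_t .$$

We insert the three terms of $u_t$. Write $\mathcal D=D_u\kappa^2\int\omega(u)u_{xx}^2/H^3$.

- Since $u_{xx}/H=\partial_x\operatorname{arsinh}(u_x/\kappa)$, the diffusion contributes
$$-\mathcal D-D_u\kappa^2\int\omega''(u)\,u_x\operatorname{arsinh}(u_x/\kappa)\le-\mathcal D+C\kappa Y.$$
- The drift contributes
$$-\kappa^2\int b\,\partial_x\big(\omega(u)/H\big)=\kappa^2\int b_x\,\omega(u)/H\le C\kappa\Gamma.$$
- By Young's inequality and $H\ge\kappa$, the source $F$ contributes at most $\mathcal D+C\kappa\Gamma+C\Gamma^2/\kappa$.

Thus $J'\le C(\kappa Y+\kappa\Gamma+\Gamma^2/\kappa)$. We also have

$$J(t)\le\sigma^{-1}\int_{t-\sigma}^tJ+\int_{t-\sigma}^t(J')^+ .$$

Using (14) and $\kappa\Gamma\le\kappa^3+\Gamma^2/\kappa$, we conclude that

$$V_A(t)\le C\Big(\sigma^{-1/2}+\sigma^{1/2}\int_{t-\sigma}^t\Gamma^2\Big).$$

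Apply this at $t_k$ with $\sigma=\min(\sigma_*,t_k)$, where $\sigma_*=\min(m/K^2,1/K)$. Each time lies in at most $1+m\sigma_*/T$ of the resulting intervals, and $m^{-1}\sum_kt_k^{-1/2}\le C$. Hence

$$\frac1m\sum_kV_A(t_k)\le C\Big(\sigma_*^{-1/2}+\sigma_*^{1/2}\big(m^{-1}+\sigma_*\big)K^2\Big)\le C\sigma_*^{-1/2}.$$

This is the stated bound. □

*Proof of Theorem 4.* Suppose that the theorem is false. Then there is a sequence of examples with $K/K_{m,n}\to0$ and $\mathrm{Loss}\to0$, in which (8) fails with constants tending to infinity. In particular $m,n\to\infty$. We omit the index of the sequence.

**Step 1: convergence of the states.** Let $A=\max(1,\max u^*)$ and $q=(u^*-u^+)^+$. Then $0\le q\le|u-u^*|$ and $\|q_x(t)\|_1\le C+V_A(t)$. The midpoint rule and Lemma 6 give

$$\frac1m\sum_k\int q(t_k)\le2\,\mathrm{Loss}^{1/2}+\frac Cn\Big(\frac K{\sqrt m}+\sqrt K\Big)\longrightarrow0 .$$

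The mass balance excludes spikes between the grid points, because

$$\|u-u^*\|_1\le2\int q+2\|u^-\|_1+\int(u-u^*).$$

By (9), it follows that $m^{-1}\sum_k\|(u-u^*)(t_k)\|_1\to0$.

For $\zeta\in C^\infty(\bar I)$, the variation bound in Lemma 5 now yields

$$\int_0^T\Big|\int(u^+-u^*)\zeta\Big|\,dt\le o(1)+C_\zeta\frac{\sqrt K}m\longrightarrow0 .$$

By (9), every cosine coefficient of $u-u^*$ therefore tends to zero in $L^1(0,T)$. These coefficients are uniformly bounded, and $\sum_l(1+l^2)^{-1}<\infty$. Hence $u\to u^*$ in $L^2(0,T;(H^1)')$. The linear energy estimate for the second equation then gives $v\to v^*$ in $L^2(0,T;H^1)$.

**Step 2: convergence of the sensitivity.** The first equation gives

$$\chi(uv_x)_x\to\chi^*(u^*v_x^*)_x\quad\text{in }\mathcal D'(Q),\tag{15}$$

and the limit is nonzero by (3). By (9), (10) and (12),

$$\chi\|uv_x\|_{L^1(Q)}\le C\sqrt{\chi(1+\chi)}.$$

So $\liminf\chi>0$. By (10), $r$ is then bounded in $L^2(Q)$, and by Step 1 it converges weakly to $D_vv_{xx}^*+\alpha u^*$.

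In the identity

$$\alpha uv_x=rv_x-\tfrac12D_v(v_x^2)_x-\alpha u^-v_x,$$

the last term tends to zero in $L^1(Q)$ by (9) and (12). Since $v_x$ converges strongly in $L^2(Q)$, we obtain $uv_x\to u^*v_x^*$ in $\mathcal D'(Q)$. Together with (15), this proves $\chi\to\chi^*$.

**Step 3: the linear bound.** Put $e=u-u^*$, $w=v-v^*$, $\lambda=\chi-\chi^*$ and $\rho^2=\lambda^2+\mathrm{Loss}$, so that $\rho\to0$. With $R=ev_x^*+u^*w_x+ew_x$,

$$e_t-D_ue_{xx}=f-\chi R_x-\lambda(u^*v_x^*)_x,\qquad w_t-D_vw_{xx}+\beta w=\alpha e+h.\tag{16}$$

Let $X=\|e\|^2+\|w\|_{H^1}^2$. Test these equations with $e$ and $w-w_{xx}$, and use $\|e\|_{L^\infty}^2\le C\|e\|\|e\|_{H^1}$. This gives

$$X'+c(\|e_x\|^2+\|w_{xx}\|^2)\le C(X+X^3+\lambda^2+\|f\|^2+\|h\|^2).$$

Since $X(0)\le\rho^2$, Gronwall's inequality and continuity show that, for small $\rho$,

$$\sup_tX+\int_0^T(\|e_x\|^2+\|w_{xx}\|^2)\le C\rho^2.\tag{17}$$

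The failure of (8) therefore implies that $\lambda\ne0$ eventually and that $\mathrm{Loss}/\lambda^2\to0$.

Next, $\|R_x\|\le C\|e\|_{H^1}(1+\|w_{xx}\|)+C\|w_{xx}\|$. Testing the first equation of (16) with $te_t$, and using (17) and Gronwall's inequality, gives

$$\sup_t\,t\|e_x\|^2+\int_0^Tt\|e_t\|^2\le C\rho^2 .$$

Thus $e/\lambda$ is bounded and equicontinuous on $[t_0,T]\times\bar I$ for every $t_0>0$. Its mean square on the grid is at most $\mathrm{Loss}/\lambda^2\to0$, so every subsequential limit vanishes. With (17), this gives $e/\lambda\to0$ in $L^2(Q)$.

The second equation of (16) then gives $w_x/\lambda\to0$ in $L^2(Q)$, and so $R/\lambda\to0$ in $L^1(Q)$. Divide the first equation by $\lambda$ and pass to the limit in distributions. We obtain $(u^*v_x^*)_x=0$, which contradicts (3). □

## 3. Results

### 3.1. Exact observations

Let $N_\varepsilon(K)$ be the least number of observation points for which $\mathrm{Loss}(u,v,\chi)\le\varepsilon$ implies $|\chi-\chi^*|\le1$, for all networks $(u,v)$ and all $\chi\in[0,K]$. The points may be chosen with full knowledge of the true solution.

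**Corollary 7.** *Let $v_0$ be constant. For every sufficiently small $\varepsilon>0$ and all $K\ge K_0(\varepsilon)$,*

$$c\,\varepsilon^2K^{5/4}\le N_\varepsilon(K)\le CK^{5/4}.$$

*The upper bound also holds for nonconstant $v_0$.*

*Proof.* If $N\le c\varepsilon^2K^{5/4}$ and $K$ is large, Theorem 1 gives a pair with loss at most $\varepsilon/2$ at $\chi=K>\chi^*+1$. A nearby network has loss at most $\varepsilon$.

For the upper bound, let $c_1\le1$ be a valid choice of the constant $c$ in Theorem 4. Take $m=\lceil(K/c_1)^{1/2}\rceil$ and $n=\lceil(K/c_1)^{3/4}\rceil$. Then $K\le c_1K_{m,n}$, and (8) applies. □

Theorem 1 also covers an unrestricted weight $\chi$. For constant $v_0$ and any fixed finite set of density observations, it gives networks with $\mathrm{Loss}\to0$, $\chi\to\infty$ and $u\to\bar u\ne u^*$ in $L^2(Q)$. So the conclusion of [5, Theorem 3.4] does not extend to (1) with parameter set $[0,\infty)$, whether or not the observations distinguish exact solutions.

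The condition in Theorem 4 is sharp for grids of every shape.

**Proposition 8.** *Let $v_0$ be constant. Along any sequence of grids and values of $K$ with $K/K_{m,n}\to\infty$, we have $\inf_{\mathcal A}\mathrm{Loss}(\cdot,\cdot,K)\to0$.*

*Proof.* Fix an interval $[a_0,a_1]\subset(0,\infty)$ containing the range of $u^*$. Choose an even $\eta\in C_c^\infty(-1,1)$ with $\eta(0)=1$, $\int\eta=0$ and $-\bar u/(2a_1)\le\eta\le1$. Around a grid position $x_l$, consider a bump of width $w\le1/n$:

$$u=\bar u+A(t)\,\eta\big((x-x_l)/w\big).$$

We require $\bar u+A(t)\in[a_0,a_1]$, $|A'|\le Cw^{-2}$ and $|A''|\le Cw^{-4}$. Then $u\ge\min(a_0,\bar u/2)$.

The velocity $\psi_x=-u^{-1}\int_{x_l-w}^xu_t$ is odd about $x_l$, so its primitive $\psi$ is supported in the bump. Formula (B) gives $|\phi|+|\phi_t|+|\phi_{xx}|\le Cw^{-2}$. Hence a bump costs at most $C(w+K^{-2}w^{-3})$ per unit of time while it is active. Bumps at different $x_l$ are disjoint.

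By passing to subsequences, it suffices to treat three cases. In each of them $\tau=K^{-1/2}\to0$.

*Case $K_{m,n}=m^2$.* Use (A), with $\theta=1$ near $0$ and near every $t_k$, and with $\theta$ supported within $2\tau$ of these times. All observations are matched, and the cost is at most $Cm\tau\to0$.

*Case $K_{m,n}=n^2$.* Use (A) to reach $(\bar u,0)$ before time $2\tau$. Then use bumps with $w=\tau$ and $A=\tilde\theta(t)(u^*(t,x_l)-\bar u)$, where $\tilde\theta$ rises from $0$ to $1$ during $[2\tau,3\tau]$. The cost is at most $Cn\tau\to0$. The fraction of unmatched observations is at most $3\tau/T$, and the errors there are bounded.

*Case $K_{m,n}=n\sqrt m$.* Here $m\le n^2$. Again reach $(\bar u,0)$ before time $2\tau$. Put $\delta=K_{m,n}/K\to0$ and $w=\delta/n$. Given any values $\tilde y_{kl}\in[a_0,a_1]$, use at $x_l$ the amplitude

$$A(t)=\sum_{k:\,t_k\ge4\tau}(\tilde y_{kl}-\bar u)\,\theta_0\big((t-t_k)/w^2\big),$$

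where $\theta_0\in C_c^\infty((-1,1);[0,1])$ and $\theta_0(0)=1$. Eventually $w^2\le T/(2m)$, so the pulses are disjoint and start after time $2\tau$. The values $\tilde y_{kl}$ are matched whenever $t_k\ge4\tau$, and the cost is at most

$$C\tau+Cmn\big(w^3+K^{-2}w^{-1}\big)\le C(\tau+\delta)\longrightarrow0.\tag{18}$$

Taking $\tilde y_{kl}=u^*(t_k,x_l)$ finishes the proof. □

For constant $v_0$, a square grid $m=n$ therefore needs on the order of $K^{4/3}$ points, and a parabolic grid $m=n^2$ needs on the order of $K^{3/2}$. The optimal order $K^{5/4}$ is attained by about $K^{1/2}$ snapshots with about $K^{3/4}$ points each.

### 3.2. Noisy observations

With exact data, the true solution still has zero loss. With noise, the spurious solutions can have a smaller loss than the true one.

Let $y_i=u^*(z_i)+\xi_i$, where the $\xi_i$ are independent copies of a variable $\xi$ with $\mathbb E\xi=0$ and $0<\mathbb E\xi^2<\infty$. Write $\mathrm{Loss}^\xi$ for the loss with these values, and keep $\mathrm{Loss}$ for the loss with exact values.

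**Theorem 9.** *Consider grids with $n\to\infty$ and $n^{2/3}\le m\le n^2$, so that $K_{m,n}=n\sqrt m$. Let $\max(1,\chi^*)\le K_n\le\infty$. Let $(\hat u,\hat v,\hat\chi)$ be an estimator that minimizes $\mathrm{Loss}^\xi$ up to an error $o(1)$, over all networks and all finite $\chi\in[0,K_n]$.*

1. *If $K_n/(n\sqrt m)\to0$, then $\hat\chi\to\chi^*$ in probability, and $(\hat u,\hat v)\to(u^*,v^*)$ in probability in the norms of (8).*
2. *If $K_n/(n\sqrt m)\to\infty$ and $\|v_0-\bar v_0\|_{H^1}^2<\mathbb E[(\xi^+)^2]$, then $\hat\chi\to\infty$ in probability. The condition on $v_0$ holds whenever $v_0$ is constant.*

For $m\asymp n^{2/3}$ the threshold is $K_n\asymp N^{4/5}$.

*Proof.* Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ be the averaged inner product and norm on the grid. Put $B=\mathbb E\xi^2+1$. Fix a sequence $1\le K'=o(K_{m,n})$, and let $\mathcal S$ be the set of triples in $\mathcal A\times[0,K']$ with $\mathrm{Loss}^\xi\le B$. We claim that, uniformly on $\mathcal S$,

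$$\mathrm{Loss}^\xi=\mathrm{Loss}+\mathbb E\xi^2+o_P(1).\tag{19}$$

Since $\|\xi\|_N^2\to\mathbb E\xi^2$ in probability, it suffices to bound $\langle\xi,u-u^*\rangle_N$. We may work on the event $\|\xi\|_N^2\le B$. On this event $\|u\|_N\le C$ throughout $\mathcal S$.

For $A\ge\max(1,\max u^*)$, let $u^A$ be the truncation of $u$ to $[-A,A]$. Then

$$|\langle\xi,u-u^A\rangle_N|\le CA^{-1/2}+C\big\|\xi1_{\{|\xi|>\sqrt A\}}\big\|_N .$$

Put $e=u^A-u^*$. Divide each snapshot into blocks of $q$ consecutive points, with a possibly shorter last block. On each block, let $\tilde e$ be the value of $e$ at the first point. Since $|e|\le2A$, Lemma 6 gives, uniformly on $\mathcal S$,

$$\|e-\tilde e\|_N^2\le\frac{4Aq}{n}\cdot\frac1m\sum_k\big(C+V_A(t_k)\big)\longrightarrow0 .$$

Finally,

$$|\langle\xi,\tilde e\rangle_N|\le\frac{2A}N\sum_{\text{blocks}}\Big|\sum_{i\in\text{block}}\xi_i\Big| .$$

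The right side does not depend on $u$, and for $n\ge q$ its expectation is at most $4A(\mathbb E\xi^2/q)^{1/2}$. Letting $n\to\infty$, then $q\to\infty$, and then $A\to\infty$ proves (19).

For part 1, take $K'=K_n$. The true triple has noisy loss $\mathbb E\xi^2+o_P(1)$. So the estimator lies in $\mathcal S$ with probability tending to one, and by (19) its exact-data loss tends to zero in probability. Theorem 4 gives the conclusion.

For part 2, choose finite $K\le K_n$ with $K/K_{m,n}\to\infty$. For a fixed $A>0$, use the last case of the proof of Proposition 8 with the values

$$\tilde y_i=u^*(z_i)+\min(\xi_i^+,A).$$

These values lie in a fixed compact subinterval of $(0,\infty)$. The cost bound (18) does not require $v_0$ to be constant. The unmatched points form a deterministic set whose proportion tends to zero, and $u$ is bounded there. By (5) and (18), the resulting triple has

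$$\mathrm{Loss}^\xi\le\|v_0-\bar v_0\|_{H^1}^2+\mathbb E\big[(\xi-\min(\xi^+,A))^2\big]+o_P(1).$$

As $A\to\infty$, the expectation tends to $\mathbb E\xi^2-\mathbb E[(\xi^+)^2]$. For a large fixed $A$, the noisy loss is therefore at most $\mathbb E\xi^2-\gamma+o_P(1)$ with $\gamma>0$.

On the other hand, apply (19) with $K'=K_{m,n}^{1/2}$. It shows that all triples with $\chi\le K'$ have noisy loss at least $\mathbb E\xi^2-o_P(1)$, uniformly. Hence $\hat\chi>K'$ with probability tending to one. □

## 4. Conclusion

An error bound of the type given in [3] holds for an unknown sensitivity, uniformly over $[0,K]$, when the loss is small and the density observations satisfy (2). This takes $O(K^{5/4})$ points. For a constant initial signal, no placement of the points improves this order. Stronger initial or boundary penalties, such as the $H^1$ boundary term of [3], do not remove the examples, because they satisfy these conditions exactly.

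The results concern the loss and its minimizers rather than a particular optimizer. The lower bound uses that the signal is unobserved and initially constant, and the upper bound uses built-in boundary conditions. We have not determined the threshold when the signal is also observed, or in higher dimensions.
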